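# Jordan Common Causes and the Limits of Quantum Causal Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrett, Friend and Kissinger showed that strictly positive quantum causal models on a three-node graph are identifiable from any complete sets of measure-and-prepare instruments, provided the common cause is autonomous (a unitary followed by discarding). We ask how far the class of common causes can be enlarged while keeping this guarantee, without requiring the class to be closed under composition. On their graph, the guarantee extends to all channels that are the Jordan product of their marginals, including certain noisy cloners. It fails if any one further two-output channel is admitted.

Larger graphs leave much less room. Call a common cause on a $d$-dimensional system a $v$-cloner if one marginal is depolarizing with visibility $v$ and the other is injective. On a four-node graph, for composite $d$, a class containing the autonomous channels and a $v$-cloner can be identifiable when $v\le 2/(d+2)$, and cannot when $v\ge 13/(d+13)$ and the depolarizing marginal feeds the earlier child. For identification on all directed acyclic graphs, we find the exact visibility threshold for Jordan common causes with depolarized marginals: it is $1/\sqrt3$ for qubits and $2/(d+2)$ for $d\ge3$. No class that is symmetric in its two outputs and includes classical copying in every basis can contain a better cloner and remain identifiable on all graphs.

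**2012 ACM Subject Classification** Computing methodologies → Causal reasoning and diagnostics; Theory of computation → Quantum information theory

**Keywords and phrases** causal identification, quantum common causes, Jordan product, tensor-stable positivity

## 1 Introduction

An identification theorem turns an assumption about how data were generated into predictions for experiments that have not been performed. For quantum systems, Barrett, Friend and Kissinger [2] placed the assumption on the *common-cause maps*, the channels that share the system leaving a locus among its children. They considered the graph with edges $X\to Y$, $X\to Z$ and $Y\to Z$. They proved that a strictly positive model with autonomous common causes is determined by the statistics of any complete sets of measure-and-prepare instruments [2, Prop. 28]. With arbitrary common causes this is false [2, Ex. 27]. The classical counterpart of their theorem has since been extended to arbitrary directed acyclic graphs (DAGs) [5].

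The property of autonomous channels used in [2] is that they are convolutions of their marginals. This is the complete common cause condition of [1, 3], and it forces different children to learn about commuting observables. If $Y$ receives a noisy but informationally complete image of $X$, then $Z$ receives nothing directly from $X$. Quantum theory itself is less restrictive, since an imperfect cloner sends such an image to both children. The present work asks which common causes of this kind can be admitted before identification breaks down. In [2] the admissible maps form a subtheory, but the definition of a model uses only membership in it, so we allow any class of channels.

On the three-node graph we find a class that cannot be enlarged. It is obtained by symmetrizing the formal "copy" map of [2], which replaces the matrix product by the Jordan product. More generally, we show that identifiability forces every class containing a cloner to obey a single bilinear product rule in that dimension.

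This rule leads to limits on larger graphs. Suppose that $Y$ and $Z$ share several parents. The effect realized at $Y$ can then be entangled across those parents, and a positive definite entangled effect can be a zero divisor for the tensor power of the rule. With two shared parents, a Perron–Frobenius argument produces such an effect for every rule compatible with the autonomous channels, unless the cloner has visibility $O(1/d)$. With arbitrarily many shared parents, we obtain an exact threshold for symmetric classes that include classical copying.

The Jordan product has a considerable history in this area. Girard, Plávala and Sikora [7] introduced the Jordan product of channels as a test of compatibility, and the two-output channels we use are theirs. The symmetrized copy map is the virtual broadcasting map of Parzygnat, Fullwood, Buscemi and Chiribella [11], who characterized it axiomatically. Product rules for states over time are studied in [8, 6], and Jordan products are inverted to infer channels from two-time statistics in [9]. Our contribution is to derive the product rule from identifiability, and to establish the maximality and threshold results. The threshold relies on a theorem of Müller-Hermes, Reeb and Wolf [10] about tensor powers of positive maps.

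## 2 Models and classes of common causes

All Hilbert spaces are finite-dimensional, and $M_d$ denotes the $d\times d$ matrices. We write $b>0$ when $b$ is positive definite, and $\Phi^\dagger$ for the Hilbert–Schmidt adjoint of a channel $\Phi$. A channel is *injective* if it is injective as a linear map, or equivalently if its adjoint is onto. The depolarizing channel of *visibility* $v\in[0,1]$ is
$$D_v(a)=va+(1-v)\,\mathrm{tr}(a)\,1/d .$$
It is self-adjoint, satisfies $D_vD_w=D_{vw}$, is injective for $v>0$, and has full Choi rank for $v<1$.

The vertices of a DAG, called *loci*, are numbered $1,\dots,N$ in a fixed topological order. The edges leaving a vertex are ordered by their endpoints.

▶ **Definition 1.** *A class of common causes is a set $\mathcal K$ of channels, each with its output divided into an ordered list of tensor factors, that contains the identities (one output) and the traces (no outputs). A $\mathcal K$-model on a DAG assigns a Hilbert space to each locus and each edge, together with*

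- *for each locus $u$, a common cause $A_u\in\mathcal K$ from $u$ to its outgoing edges;*
- *for each locus $w$, a channel $x_w$ from its incoming edges to $w$.*

*The model is strictly positive if every $x_w$ has full Choi rank.*

Strict positivity implies $x_w^\dagger(f)>0$ for every nonzero $f\ge0$. Let $\mathcal M_u$ be the operator algebra of locus $u$. The model's *comb*, which encodes its response to all interventions, is the multilinear map
$$W(f_1,\dots,f_N)=\Big(\bigotimes_u A_u^\dagger\Big)\Big(\bigotimes_w x_w^\dagger(f_w)\Big)\in\bigotimes_u\mathcal M_u ,\qquad f_w\in\mathcal M_w. \tag{1}$$

As in [2], an instrument is *$\circ$-separable* if each branch has the form $\rho\mapsto\mathrm{tr}(f\rho)\,g$, with $f\ge0$ nonzero and $g$ a density matrix. A set of such instruments is *complete* if its effects $f$ span the operator algebra and so do its states $g$. The branches $(f_u,g_u)$ occur jointly with probability $\mathrm{tr}[W(f_1,\dots,f_N)(g_1\otimes\cdots\otimes g_N)]$. Probabilities for other instruments follow by linearity.

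▶ **Definition 2.** *A class $\mathcal K$ is identifiable on $G$ if the following holds for all locus spaces and all accessible sets consisting of the identity instrument and a complete set of $\circ$-separable instruments. Any two strictly positive $\mathcal K$-models with the same outcome probabilities, for every choice of one accessible instrument per locus, have the same comb.*

The edge spaces are unknown and may differ between the two models.

▶ **Example 3.** The graph $G_n$ has loci $X_1,\dots,X_n,Y,Z$ and edges $X_i\to Y$, $X_i\to Z$ and $Y\to Z$. Let $\mathbf{Aut}$ be the class of autonomous channels, written $\mathbf{Unitary}_\bullet$ in [2]. The quantum identification theorem of [2] says that $\mathbf{Aut}$ is identifiable on $G_1$.

## 3 Jordan common causes

Write $a\star h=(ah+ha)/2$ for the Jordan product. On a composite of several loci, $\odot$ denotes the tensor product of the local Jordan products, so that
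$$(a_1\otimes a_2)\odot(h_1\otimes h_2)=(a_1\star h_1)\otimes(a_2\star h_2).$$
This differs from the Jordan product of the composite system.

▶ **Definition 4.** *Let $\Phi$ be a channel with marginals $\Phi_1,\dots,\Phi_k$, and put $a_i=\Phi_i^\dagger(b_i)$. The channel is commuting if $\Phi^\dagger(b_1\otimes\cdots\otimes b_k)=a_1\cdots a_k$ for all $b_i$. It is Jordan if, for all $b_i$,*
$$\Phi^\dagger(b_1\otimes\cdots\otimes b_k)=a_1\star(a_2\star(\cdots\star a_k)).$$
*These classes are denoted $\mathbf{Comm}$ and $\mathbf{Jord}$.*

For $k=2$, the commuting condition is the convolution equation [2, Eq. 8]. Taking two of the $b_i$ Hermitian and the rest equal to $1$ shows that the ranges of different $\Phi_i^\dagger$ then commute. The adjoint of an autonomous channel is multiplicative, so
$$\mathbf{Aut}\subseteq\mathbf{Comm}\subseteq\mathbf{Jord}.$$
The class $\mathbf{Comm}$ also contains, for each orthonormal basis, the *copy channel* $\rho\mapsto\sum_i\langle i|\rho|i\rangle\,|ii\rangle\langle ii|$.

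▶ **Definition 5.** *A two-output channel is informative if both marginals are injective. It is a $v$-cloner if, in addition, its first marginal is $D_v$.*

▶ **Example 6.** Define $C_{v,t}$ by $C_{v,t}^\dagger(b\otimes c)=D_v(b)\star D_t(c)$. It preserves trace and Hermiticity, and has marginals $D_v$ and $D_t$. For $v<1$ its Choi matrix is positive definite at $t=0$. Hence for every $0<v<1$ and all sufficiently small $t>0$, it is a Jordan $v$-cloner. For $d\ge2$ it is not commuting.

The second output need not be weak. For qubits, four times the Choi matrix of $C_{v,v}$ has eigenvalues $1-3v^2$, $(1-v)^2$ and $1+4v+v^2$. Thus $C_{v,v}$ is a channel for $v\le1/\sqrt3$.

Our impossibility results apply to classes that include familiar common causes, even in degraded form.

▶ **Definition 7.** *A class contains a two-output channel $\Psi$ up to noise if it contains $(N_1\otimes N_2)\Psi$ for some injective channels $N_1,N_2$. The class*

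- *has copies in dimension $d$ if it contains every copy channel on $\mathbb C^d$ up to noise;*
- *has splittings in dimension $d$ if, for some factorization $d=pq$ with $p,q\ge2$, it contains every unitary channel from $\mathbb C^d$ to $\mathbb C^p\otimes\mathbb C^q$ up to noise;*
- *is symmetric if its two-output members are closed under exchanging the outputs.*

Every class containing $\mathbf{Aut}$ has splittings in every composite dimension.

## 4 Identification with one shared parent

All our counterexamples come from one construction. Consider a tensor product $\Phi$ of $n$ two-output channels, placed at $X_1,\dots,X_n$. We group its outputs into those going to $Y$ and those going to $Z$, and write $\Phi^\dagger(b\otimes c)$ accordingly.

▶ **Lemma 8.** *Suppose $\mathcal K$ is identifiable on $G_n$. Let $\Phi,\Phi'$ be two such products of members of $\mathcal K$, with the same input spaces. If $b,b'>0$ and Hermitian $c,c'$ satisfy*
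$$\Phi^\dagger(b\otimes1)=\Phi'^\dagger(b'\otimes1),\qquad \Phi^\dagger(b\otimes c)=\Phi'^\dagger(b'\otimes c'),$$
*then $\Phi^\dagger(1\otimes c)=\Phi'^\dagger(1\otimes c')$.*

**Proof.** Rescale so that $\|b\|,\|b'\|<1/2$ and $\|c\|,\|c'\|<1$. Let $Y$ be a qutrit and $Z$ a qubit, and put $\Delta=|0\rangle\langle0|-|1\rangle\langle1|$ on $Y$. Define a model as follows.

- Each $X_i$ receives the maximally mixed state, and its common cause is the corresponding factor of $\Phi$.
- The channel into $Y$ measures $(b_0,b_1,b_2)=(b,b,1-2b)$ and prepares $|i\rangle$ on outcome $i$. The common cause at $Y$ is the identity.
- The channel into $Z$ measures $(1\pm c\otimes\Delta)/2$ and records the outcome in a fixed basis.

Define a second model from the primed data. Both models are strictly positive.

Fix arbitrary branches at the $X_i$, which emit an unnormalized state $\rho$, and a branch $\mathcal E$ at $Y$. The state reaching $Z$ is diagonal, with entries
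$$p_\pm=\frac12\sum_i\Big(\mathrm{tr}[\rho\,\Phi^\dagger(b_i\otimes1)]\,\mathrm{tr}[\mathcal E(|i\rangle\langle i|)]\pm\mathrm{tr}[\rho\,\Phi^\dagger(b_i\otimes c)]\,\mathrm{tr}[\Delta\,\mathcal E(|i\rangle\langle i|)]\Big).$$
With $R=\Phi^\dagger(1\otimes c)-\Phi'^\dagger(1\otimes c')$, the hypotheses give
$$p_\pm-p'_\pm=\pm\tfrac12\,\mathrm{tr}(\rho R)\,\mathrm{tr}[\Delta\,\mathcal E(|2\rangle\langle2|)]. \tag{2}$$

At $Y$, make accessible the identity and the von Neumann measurements in four mutually unbiased bases, including the computational basis. These measurements form a complete set. The last factor in (2) vanishes for the identity. For the branch projecting onto $\psi$, it equals $|\langle\psi|2\rangle|^2\langle\psi|\Delta|\psi\rangle$, which vanishes for all twelve basis vectors.

The models therefore have the same data, whichever instruments are accessible at the other loci. By identifiability, (2) also vanishes when $\mathcal E$ discards its input and prepares $|0\rangle$, and $\rho$ is any product state. Hence $R=0$. ◀

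The measurements used at $Y$ are the generalized Pauli measurements of [2, Ex. 22]. The lemma implies that one informative channel determines how all other members of an identifiable class, with the same input, correlate their two outputs.

▶ **Proposition 9.** *Suppose $\mathcal K$ is identifiable on some $G_n$ and contains an informative channel with input $\mathbb C^d$. Then there is a real-bilinear product $a\cdot h$ on Hermitian $d\times d$ matrices, with unit $1$, such that every two-output $\Psi\in\mathcal K$ with input $\mathbb C^d$ satisfies*
$$\Psi^\dagger(b\otimes c)=\Psi_1^\dagger(b)\cdot\Psi_2^\dagger(c) \tag{3}$$
*for all Hermitian $b,c$. If $\mathcal K$ is symmetric, the product is commutative.*

**Proof.** Let $\Phi\in\mathcal K$ be informative. On Hermitian matrices, choose real-linear right inverses $r_1,r_2$ of $\Phi_1^\dagger,\Phi_2^\dagger$ with $r_i(1)=1$. Define
$$a\cdot h=\Phi^\dagger(r_1(a)\otimes r_2(h)).$$
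This product has unit $1$.

Take Hermitian $b$ near $1$ and put $a=\Psi_1^\dagger(b)$. By continuity, $b>0$, $r_1(a)>0$, and $h\mapsto a\cdot h$ is invertible. Given $c$, solve $a\cdot h=\Psi^\dagger(b\otimes c)$ for $h$. Apply Lemma 8 to $(\Psi,b,c)$ and $(\Phi,r_1(a),r_2(h))$. If $n>1$, pad both channels with copies of $\Phi$ and the operators with identities. The lemma gives $h=\Psi_2^\dagger(c)$. This proves (3) for $b$ near $1$, and hence for all $b$ by linearity.

If $\mathcal K$ is symmetric, applying (3) to $\Phi$ with its outputs exchanged gives $a\cdot h=h\cdot a$. ◀

▶ **Theorem 10.** *The class $\mathbf{Jord}$ is identifiable on $G_1$. For every two-output channel $\Psi\notin\mathbf{Jord}$, the class $\mathbf{Jord}\cup\{\Psi\}$ is not identifiable on $G_1$.*

**Proof.** The first statement is proved in Appendix A. For the second, suppose the enlarged class were identifiable. It contains a cloner $C_{v,t}$ with the same input as $\Psi$, so Proposition 9 applies. Equation (3) for $C_{v,t}$ shows that the product is $\star$. Equation (3) for $\Psi$ then says that $\Psi$ is Jordan. ◀

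A maximal class need not be unique. The next lemma, proved in Appendix B, explains what distinguishes this one.

▶ **Lemma 11.** *In the setting of Proposition 9, let $a,h$ be Hermitian. Suppose either that*

1. *$\mathcal K$ has copies in dimension $d$, or that*
2. *$\mathcal K$ has splittings in dimension $d\neq4$, and $\mathrm{tr}\,h=\mathrm{tr}(ah)=0$.*

*Then $a\cdot h=a\star h$, provided that $a$ and $h$ commute or that $\mathcal K$ is symmetric.*

Combining case 1 with (3) gives the following.

▶ **Corollary 12.** *Let $\mathcal K$ be symmetric and identifiable on $G_1$, with copies in dimension $d$ and an informative channel on $\mathbb C^d$. Then all its two-output members with input $\mathbb C^d$ are Jordan.*

## 5 Identification with several shared parents

On $G_1$, the convolution inverse of [2] is replaced by the inverse of $h\mapsto a\star h$, which exists whenever $a>0$. The product $\odot$ on two loci lacks this property.

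▶ **Example 13.** On two qubits let $S=\sum_{j=1}^3\sigma_j\otimes\sigma_j$, whose eigenvalues are $1$ and $-3$. Since $\sigma_i\star\sigma_j=\delta_{ij}1$, we have $S\odot S=3$, and so
$$(1-S/\sqrt3)\odot(1+S/\sqrt3)=0.$$
The first factor is positive definite and proportional to an entangled Werner state. For $3^{-1/4}<v<1$ and small $t>0$, take
$$\Phi=\Phi'=C_{v,t}^{\otimes2},\qquad b=b'=1-\frac{S}{\sqrt3\,v^2},\qquad c=1+\frac{S}{\sqrt3\,t^2},\qquad c'=0 .$$
Lemma 8 shows that $\mathbf{Jord}$ is not identifiable on $G_2$.

Enough noise removes this obstruction on every graph.

▶ **Definition 14.** *For $d\ge2$, the class $\mathbf{Jord}_{d,v}$ consists of all channels with at most one output, together with the Jordan channels on $\mathbb C^d$ each of whose marginals is $D_v$ followed by some channel. Put*
$$v_2=\frac1{\sqrt3},\qquad v_d=\frac2{d+2}\quad(d\ge3),\qquad \mathbf{Jord}_*=\bigcup_{d\ge2}\mathbf{Jord}_{d,v_d}.$$

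The visibility $v_d$ exceeds the entanglement-breaking limit $1/(d+1)$, so these common causes can transmit entanglement.

▶ **Theorem 15.** *The class $\mathbf{Jord}_*$ is identifiable on every DAG. The class $\mathbf{Comm}\cup\mathbf{Jord}_*$ is identifiable on every DAG of in-degree at most three.*

The proof is in Appendix A. One might hope that a different product rule would tolerate much better cloners. The next theorem rules this out, with no assumption of symmetry or covariance.

▶ **Theorem 16.** *Let $d\ge4$, and let $\mathcal K$ have copies or splittings in dimension $d$. If $\mathcal K$ contains a $v$-cloner on $\mathbb C^d$ with $v\ge13/(d+13)$, then $\mathcal K$ is not identifiable on $G_2$.*

For composite $d$, consider the supremum of those $v$ for which an identifiable enlargement of $\mathbf{Aut}$ contains a $v$-cloner on $\mathbb C^d$. On $G_1$ it equals $1$, by Theorem 10. On $G_2$ it lies between $2/(d+2)$ and $13/(d+13)$, by Theorems 15 and 16. For symmetric classes on all graphs, the threshold can be found exactly.

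▶ **Theorem 17.** *For $d\ge2$ and $0<v<1$, the following are equivalent.*

1. *$v\le v_d$.*
2. *$\mathbf{Jord}_{d,v}$ is identifiable on every DAG.*
3. *Some symmetric class with copies in dimension $d$ contains a $v$-cloner on $\mathbb C^d$ and is identifiable on every $G_n$.*

*For composite $d\ne4$, the equivalence also holds with "splittings" in place of "copies."*

Theorems 16 and 17 are proved in Appendix B.

## 6 Conclusion

The identification theorem of [2] does not require children to receive commuting information. On its original graph it extends to the Jordan common causes, and no two-output channel can be added to that class. When two children share several parents, entangled effects restrict every enlargement of the autonomous class by a depolarizing cloner of composite input dimension.

Some questions remain open. The class attaining the threshold in Theorem 17 has copies and splittings only up to noise. Its union with the noiseless autonomous channels is shown here to be identifiable only for in-degree at most three. We also do not know the optimal constant on $G_2$, or whether symmetry is needed in Theorem 17. Finally, our negative results concern the guarantee of Definition 2, which covers every complete set of instruments. Particular richer sets may identify larger classes.

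## A Proofs of identifiability

Regard $M_d$ as a Hilbert space with the Hilbert–Schmidt inner product. Define a unital linear map $\Lambda_v$, from $M_d$ to operators on this space, by
$$\Lambda_v(b)\,h=D_v(b)\star h=\frac v2(bh+hb)+\frac{1-v}{d}\,\mathrm{tr}(b)\,h .$$

▶ **Lemma 18.** *If $v\le v_d$, then $\Lambda_v$ is completely positive.*

*If $v>v_d$, there are a corner $M_2\subseteq M_d$ and a real space $E$ of Hermitian matrices, invariant under $\Lambda_v(b)$ for Hermitian $b\in M_2$, such that $b\mapsto\Lambda_v(b)|_{E+iE}$ is not completely positive on $M_2$. For $d\ge3$, moreover, $\mathrm{tr}\,h=\mathrm{tr}(bh)=0$ for all $h\in E$ and $b\in M_2$.*

**Proof.** Let $d=2$, and use the orthonormal basis $|e_0\rangle=1/\sqrt2$, $|e_j\rangle=\sigma_j/\sqrt2$ of $M_2$. Then $\Lambda_v(\sigma_j)=v(|e_j\rangle\langle e_0|+|e_0\rangle\langle e_j|)$. The Choi matrix is therefore
$$\tfrac12\big(1+v(B+B^*)\big),\qquad B=\sum_j\sigma_j^T\otimes|e_j\rangle\langle e_0| .$$
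Since $B^2=0$ and $B^*B=3(1\otimes|e_0\rangle\langle e_0|)$, the least eigenvalue of $B+B^*$ is $-\sqrt3$. This proves both claims, with $E$ the space of all Hermitian matrices.

Let $d\ge3$. The quadratic form of the Choi matrix at $(h_1,\dots,h_d)\in (M_d)^d$ is
$$\sum_{i,j}\big\langle h_i,\Lambda_v(|i\rangle\langle j|)h_j\big\rangle=\frac v2\Big\|\sum_j\langle j|h_j\Big\|^2+\frac v2\sum_{i,j,r}\overline{(h_i)_{rj}}\,(h_j)_{ri}+\frac{1-v}d\sum_i\|h_i\|_2^2 .$$
By Cauchy–Schwarz, the middle sum is at least $-\sum_i\|h_i\|_2^2$. The form is thus nonnegative when $v/2\le(1-v)/d$, that is, when $v\le v_d$.

For $v>v_d$, let $M_2$ act on the span of $|1\rangle,|2\rangle$. Let $E$ consist of the matrices $|x\rangle\langle3|+|3\rangle\langle x|$ with $x$ in that span. Invariance and the trace conditions are immediate. On the invariant subspace of $E+iE$ spanned by $|3\rangle\langle1|$ and $|3\rangle\langle2|$, the operator $\Lambda_v(b)$ has matrix $\frac v2b^T+\frac{1-v}d\mathrm{tr}(b)1$. The Choi matrix of this map has the eigenvalue $\frac{1-v}d-\frac v2<0$. ◀

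When comparing two models, call a locus *commuting* if its common cause belongs to $\mathbf{Comm}$ in both. Every locus with at most one child is commuting.

▶ **Lemma 19.** *Suppose two strictly positive $\mathbf{Jord}$-models give the same data for complete sets of $\circ$-separable instruments. Suppose also that for each $m<N$ one can choose one of the models so that, in it, all but at most one of the non-commuting parents of $m$ have common causes in $\mathbf{Jord}_*$. Then the two combs are equal.*

**Proof.** Let $A_{uw}$ be the marginal of $A_u$ on the edge $u\to w$, and define
$$K_w(f)=\Big(\bigotimes_{u\to w}A_{uw}^\dagger\Big)\big(x_w^\dagger(f)\big),$$
extended by identities on the other loci. Then
$$W(f_1,\dots,f_N)=K_1(f_1)\odot\big(K_2(f_2)\odot(\cdots\odot K_N(f_N))\big). \tag{4}$$
Indeed, expand each $x_w^\dagger(f_w)$ in (1) into elementary tensors. For each resulting term, (4) is the Jordan condition at every locus.

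Use primes for the second model. By (4), it suffices to prove $K_z=K'_z$ for every $z$. We use induction, assuming $K_w=K'_w$ for all $w<z$.

*Step 1: the spaces involved.* For an edge $u\to w$ with $w<z$, put
$$V_{uw}=\mathrm{ran}\,A_{uw}^\dagger\cap\mathrm{ran}\,A_{uw}'^\dagger .$$
These spaces are closed under adjoints, and $K_w(f)\in\bigotimes_{u\to w}V_{uw}$ by the induction hypothesis.

For $m<z$ and commuting $u$, let $\mathcal C_{u,m}\subseteq\mathcal M_u$ be the commutant of all $V_{uw}$ with $w\le m$. For non-commuting $u$, let $\mathcal C_{u,m}=\mathcal M_u$. Let $\mathcal S_m$ be the Hermitian part of $\bigotimes_{u\le m}\mathcal C_{u,m}$, with $\mathcal S_0=\mathbb R$.

The algebras $\mathcal C_{u,m}$ decrease as $m$ increases. Since the adjoints of different marginals of a commuting channel have commuting ranges,
$$K_m(f),\ K'_m(f)\in\mathcal S_{m-1}\qquad\text{for } m\le z \text{ and Hermitian } f. \tag{5}$$

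*Step 2: cancellation.* Let $m<z$, let $f\ge0$ be nonzero, and let $H\in\bigotimes_{u<m}\mathcal C_{u,m}$ be Hermitian and nonzero. We claim that $K_m(f)\odot H\ne0$.

Work in the model chosen for $m$. For each non-commuting parent $u$ whose common cause lies in $\mathbf{Jord}_*$, let $\mu_u(a)$ be the operator $h\mapsto a\star h$. For every other $u<m$, let $\mu_u(a)$ be left multiplication by $a$.

For each parent $u$, the map $\mu_uA_{um}^\dagger$ is unital and completely positive. In the first case this follows from Lemma 18, and in the second from the fact that left multiplication is a $*$-homomorphism. Since $x_m^\dagger(f)>0$, the operator
$$\mathcal L=\Big(\bigotimes_{u<m}\mu_u\Big)(K_m(f))$$
is positive definite.

Now expand $K_m(f)$ and $H$ into Hermitian elementary tensors, with factors $a_u\in V_{um}$ and $h_u\in\mathcal C_{u,m}$, where $a_u=1$ at non-parents. We have $\mu_u(a_u)h_u=a_u\star h_u$ at all loci but at most one. At the exceptional locus we have $a_uh_u$, whose Hermitian part is $a_u\star h_u$. So $K_m(f)\odot H$ is the Hermitian part of $\mathcal LH$, and
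$$\mathrm{tr}\big[H\,(K_m(f)\odot H)\big]=\langle H,\mathcal LH\rangle>0 .$$

*Step 3: removing the loci one at a time.* For $m<z$ and $H\in\mathcal S_m$, let $T_m(H)$ be the family of numbers
$$\mathrm{tr}\Big[\Big(K_1(f_1)\odot\big(\cdots\odot(K_m(f_m)\odot H)\big)\Big)(g_1\otimes\cdots\otimes g_m)\Big],$$
indexed by the accessible $\circ$-separable branches $(f_u,g_u)$ for $u\le m$. We show by induction on $m$ that $T_m$ is injective. The map $T_0$ is the identity.

Suppose $T_m(H)=0$, and fix a branch $(f,g)$ at $m$. Put $H_g=\mathrm{tr}_m[H(1\otimes g)]$. None of $K_1,\dots,K_m$ acts on locus $m$, so
$$T_{m-1}\big(K_m(f)\odot H_g\big)=0 .$$
The argument of $T_{m-1}$ lies in $\mathcal S_{m-1}$ by Step 1, so it vanishes. Step 2 gives $H_g=0$. The accessible states $g$ span $\mathcal M_m$, and hence $H=0$.

*Step 4: using the data.* Sum the outcome probabilities over the outcomes at $N,N-1,\dots,z+1$, in that order. This replaces the corresponding effects in (4) by $1$, and the states at loci $z,\dots,N$ drop out. For each accessible effect $f$ at $z$, equality of the data therefore gives
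$$T_{z-1}\big(K_z(f)-K'_z(f)\big)=0 .$$
By (5) and Step 3, $K_z(f)=K'_z(f)$. These effects span $\mathcal M_z$, so $K_z=K'_z$. ◀

**Proof of the first statement of Theorem 10.** In $G_1$, every locus other than the last has at most one parent. Lemma 19 applies. ◀

**Proof of Theorem 15.** For two $\mathbf{Jord}_*$-models, the hypothesis of Lemma 19 is immediate. For two $(\mathbf{Comm}\cup\mathbf{Jord}_*)$-models, every non-commuting locus has its common cause in $\mathbf{Jord}_*$ in at least one of the models. If a vertex has at most three such parents, one model accounts for all but at most one of them. ◀

## B Product rules and zero divisors

**Proof of Lemma 11.** Injective channels have surjective adjoints. So if (3) holds for $(N_1\otimes N_2)\Psi$ with $N_1,N_2$ injective, then it holds for $\Psi$. We may therefore apply (3) to noiseless copies and splittings.

*Case 1.* Copying in a common eigenbasis gives $a\cdot h=ah$ for commuting $a,h$. In particular $a\cdot a=a^2$. If $\mathcal K$ is symmetric, polarization gives $a\cdot h=a\star h$ for all $a,h$.

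*Case 2.* Here $d=pq\ge6$. Fix a real linear functional $\ell$ and put $\beta(a,h)=\ell(a\cdot h-a\star h)$. This form vanishes if either argument is $1$. By (3), it also vanishes on the pairs $(a_0\otimes1,\,1\otimes h_0)$, under any unitary identification of $\mathbb C^d$ with $\mathbb C^p\otimes\mathbb C^q$.

Fix an orthonormal basis, with rank-one projectors $P_i$. For a set $I$ of $q$ indices, let $P_I=\sum_{i\in I}P_i$. Suppose $i,j$ lie both inside or both outside $I$. Arrange the indices in a $p\times q$ grid in which $I$ is a row and $i,j$ share a row. If $P$ is the projector of the column through $i$, then $\beta(P_I,P)=0$. Exchanging the positions of $i$ and $j$ gives $\beta(P_I,P-P_i+P_j)=0$. Hence
$$\beta(P_I,P_i-P_j)=0 .$$

On the traceless real diagonal matrices, write $\beta(x,y)=\mathrm{tr}(B(x)y)$ with $B$ a linear operator on that space. Put $x_I=P_I-(q/d)1$. We have shown that the diagonal of $B(x_I)$ is constant on $I$ and on its complement. Thus $B(x_I)=\lambda_Ix_I$ for some $\lambda_I$.

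Take two sets differing by one exchange, and write them as $I_1=J\cup\{i,k\}$ and $I_3=J\cup\{i,l\}$. Choose $j$ outside both, and put $I_2=J\cup\{j,l\}$ and $I_4=J\cup\{j,k\}$. Then
$$x_{I_1}+x_{I_2}=x_{I_3}+x_{I_4}.$$
The entries at $i,j,k,l$ and at any fifth index show that $P_{I_1},P_{I_2},P_{I_3},1$ are linearly independent. So are $x_{I_1},x_{I_2},x_{I_3}$. Applying $B-\lambda_{I_4}$ to the displayed relation shows that all four eigenvalues agree. Any two $q$-sets are connected by exchanges, and the $x_I$ span the space. Hence $B$ is a scalar $\kappa$.

If $a,h$ commute and $\mathrm{tr}\,h=\mathrm{tr}(ah)=0$, a common eigenbasis now gives $\beta(a,h)=0$.

Suppose instead that $\mathcal K$ is symmetric. Two bases sharing a vector $\psi$ have the same $\kappa$, as one sees by evaluating at $|\psi\rangle\langle\psi|-1/d$. Any two vectors are orthogonal to a common third, so $\kappa$ is independent of the basis. Therefore $\beta(x,x)=\kappa\,\mathrm{tr}(x^2)$ for every traceless Hermitian $x$. Polarization gives $\beta(a,h)=\kappa\,\mathrm{tr}(ah)=0$ for the pairs in question. Since $\ell$ was arbitrary, the lemma follows. ◀

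We extend the product of Proposition 9 to Hermitian operators on $n$ loci by taking its tensor power.

▶ **Lemma 20.** *Suppose $\mathcal K$ is identifiable on $G_n$ and contains a $v$-cloner $\Phi$. Then $D_v^{\otimes n}(k)\cdot H\ne0$ for every $k>0$ and every nonzero Hermitian $H$.*

**Proof.** Choose Hermitian $c$ with $(\Phi_2^\dagger)^{\otimes n}(c)=H$. By (3), $(\Phi^{\otimes n})^\dagger(k\otimes c)=D_v^{\otimes n}(k)\cdot H$. If this vanishes, then Lemma 8 applied to $(\Phi^{\otimes n},k,c)$ and $(\Phi^{\otimes n},k,0)$ gives $H=0$. ◀

We will use two published results.

- **Perron–Frobenius for cones** [4]. If a linear map on a finite-dimensional real space preserves a closed, pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue.
- **Tensor-stable positivity** [10]. If all tensor powers of a linear map $\Lambda:M_2\to M_m$ are positive, then either $\Lambda$ or its composite with transposition is completely positive.

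**Proof of Theorem 16.** Suppose $\mathcal K$ is identifiable on $G_2$. Choose a subspace $\mathbb C^2\otimes\mathbb C^2\subseteq\mathbb C^d$, with projector $\Pi$. On it, for $j=1,2,3$, define
$$a_j=\sigma_j\otimes1,\qquad e=1\otimes\sigma_3,\qquad e_j=\sigma_j\otimes\sigma_3,$$
and extend these operators by zero. We claim that
$$a_j\cdot e=e_j,\qquad a_j\cdot e_j=e,\qquad\Pi\cdot e=e,\qquad\Pi\cdot e_j=e_j. \tag{6}$$
Each pair commutes and satisfies the trace conditions of Lemma 11. That lemma proves (6), except for splittings with $d=4$. In that case $\Pi=1$, and each pair $(a_j,e)$ and $(a_j,e_j)$ consists of commuting involutions with four one-dimensional joint eigenspaces. Such a pair is unitarily equivalent to $(\sigma_3\otimes1,1\otimes\sigma_3)$, so (6) follows from (3) for a splitting.

For $\eta>0$, put $b_0=\Pi+\eta1$ and $s=v+4(1-v)/d+\eta$. The hypothesis on $v$ gives $s\le17v/13+\eta$. Since $(17/13)^2<\sqrt3$, we can fix $\eta$ so that $s^2<\sqrt3\,v^2$.

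On the real space of Hermitian matrices, define
$$\Gamma_0h=D_v(b_0)\cdot h,\qquad\Gamma_jh=D_v(a_j)\cdot h=v\,a_j\cdot h .$$
The map $\Gamma_0$ is invertible, by Lemma 20 with $k=b_0\otimes1$ and $H=h\otimes1$. By (6), it multiplies $e$ and each $e_j$ by $s$. Hence $\Theta_j=\Gamma_0^{-1}\Gamma_j$ satisfies
$$\Theta_je=(v/s)\,e_j,\qquad\Theta_je_j=(v/s)\,e .$$

Let $\mathcal P$ be the cone of sums of tensors $h\otimes h$ with $h$ Hermitian. Within the symmetric tensors, it is a copy of the cone of real positive semidefinite matrices. The map $\mathcal T=\sum_j\Theta_j\otimes\Theta_j$ preserves $\mathcal P$. Separating the terms $i=j$ in
$$\mathcal T^2(e\otimes e)=\sum_{i,j}\Theta_i\Theta_je\otimes\Theta_i\Theta_je$$
shows that $\mathcal T^2(e\otimes e)-\gamma\,e\otimes e\in\mathcal P$, where $\gamma=3(v/s)^4>1$.

Iterating gives $\mathcal T^{2m}(e\otimes e)-\gamma^m e\otimes e\in\mathcal P$. Taking the inner product with $e\otimes e$ gives $\|\mathcal T^{2m}\|\ge\gamma^m$ on the symmetric tensors. The spectral radius $r$ there is thus at least $\sqrt\gamma>1$. By Perron–Frobenius, $\mathcal TH=rH$ for some nonzero Hermitian $H$.

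Finally, put
$$k=b_0\otimes b_0-\frac1r\sum_ja_j\otimes a_j .$$
Since $\sum_ja_j\otimes a_j\le\Pi\otimes\Pi$ and $r>1$, we have $k>0$. But
$$D_v^{\otimes2}(k)\cdot H=(\Gamma_0\otimes\Gamma_0)\big(H-r^{-1}\mathcal TH\big)=0,$$
which contradicts Lemma 20. ◀

**Proof of Theorem 17.** *(1) implies (2).* For $v\le v_d$ we have $\mathbf{Jord}_{d,v}\subseteq\mathbf{Jord}_*$, so Theorem 15 applies.

*(2) implies (3).* The class $\mathbf{Jord}_{d,v}$ is symmetric, and contains $C_{v,t}$ for small $0<t\le v$. Let $\Psi$ be a copy channel or a unitary splitting. Its marginals take the maximally mixed state to the maximally mixed state, so $D_v\Psi_i=\Psi_iD_v$. Thus the commuting channel $(D_v\otimes D_v)\Psi$ belongs to $\mathbf{Jord}_{d,v}$. The class therefore has copies, and has splittings when $d$ is composite.

*(3) implies (1).* Suppose $v>v_d$, and take $M_2$ and $E$ from Lemma 18. Write $\Lambda(b)=\Lambda_v(b)|_{E+iE}$ for $b\in M_2$. In an orthonormal basis of $E$, the matrix $\Lambda(b)$ is real symmetric whenever $b$ is Hermitian. Hence $\Lambda$ equals its composite with transposition. It is not completely positive, so by [10] some tensor power $\Lambda^{\otimes n}$ is not positive.

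Choose $k_1\ge0$ in $M_2^{\otimes n}$ such that $\Lambda^{\otimes n}(k_1)$ has an eigenvalue $-\lambda<0$. This matrix is real symmetric, because $k_1$ is a real combination of tensor products of Hermitian matrices. It therefore has an eigenvector $H$ for $-\lambda$ in the real tensor power $E^{\otimes n}$. In particular, $H$ is a nonzero Hermitian operator.

Under either version of (3), Lemma 11 gives
$$D_v(b)\cdot h=D_v(b)\star h=\Lambda(b)h$$
for Hermitian $b\in M_2$ and $h\in E$. In the version with splittings, the required trace conditions are supplied by Lemma 18.

Put $k=k_1+\lambda1$, where $1$ is the identity of $M_d^{\otimes n}$. Then $k>0$, and
$$D_v^{\otimes n}(k)\cdot H=\Lambda^{\otimes n}(k_1)H+\lambda H=0 .$$
By Lemma 20, the class is not identifiable on $G_n$, contrary to (3). ◀
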